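# A First-Moment Analysis of Value-of-Information Exploration in Stochastic, Discrete Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Sledge and Príncipe that their value-of-information strategy, VoIMix, has logarithmic regret. After rescaling, the importance-weighted rewards lie in the unit interval, and at most one of them is non-zero in each round. The factor by which the odds of a sub-optimal arm change is therefore bounded by an affine function of these rewards, whose expectation depends only on the means. No variance estimate, Taylor expansion, or concentration inequality is needed. The proof covers all of the original cooling schedules, allows rewards that depend on the past, and gives an explicit bound for every round. It also yields the guarantee for AutoVoIMix.

---

## 1. Introduction

In a stochastic multi-armed bandit, a gambler repeatedly pulls one of finitely many arms and sees only that arm's reward. Inferior arms must be tried often enough to be recognized, but each such trial is costly. The expected total cost is called the regret. In general, it must grow at least logarithmically with the number of pulls [2].

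Sledge and Príncipe [1] derived a strategy for this problem from the value-of-information criterion. The strategy, VoIMix, draws arms from a mixture of a Gibbs distribution and the uniform distribution. Their main theorem [1, proposition A.2] states that a sub-optimal arm is pulled in round $k$ with probability $O(1/k)$, so that the regret is $O(\log k)$. VoIMix needs a lower bound on the gaps between the best mean and the others. A variant, AutoVoIMix, does not, and has regret $O(\log^{1+2\theta}k)$.

In this paper, we prove both results for the same algorithms, with the same constants in their schedules. The key step is to bound the exponential function by its chord, where [1] uses a second-order expansion.

Section 2 reviews earlier work, and section 3 states the algorithms. Section 4 compares the two proofs, and section 5 concludes. The proofs are in appendix A, where propositions A.1 and A.2 make up the entire proof of the main theorem.

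## 2. Literature Review

Uniform exploration at a rate of order $1/k$, tuned with a lower bound on the gaps, gives logarithmic regret for the $\epsilon$-greedy rule [3]. Cesa-Bianchi and Fischer [4] combined decaying uniform exploration with exponential weights in SoftMix, and obtained log-squared regret. The same kind of mixture, with importance-weighted rewards, underlies Exp3 [5].

Abdulla and Bhatnagar [6] modified SoftMix to obtain logarithmic regret. They also gave a version that needs no distribution-dependent parameter. Their paper precedes [1] and is, with [1], the closest work to ours. We have had access only to its abstract, so our step-by-step comparison is with [1].

Other soft-max rules have been analyzed by Seldin and Lugosi [7], by Cesa-Bianchi et al. [8], and recently by Lattimore [9]. These papers treat different updates, and their bounds do not apply to VoIMix.

Our ingredients have precedents. Bounding a Gibbs probability by its odds against the best arm is standard [1,7,8]. The chord bound for the exponential is used by Hoeffding [10] and in the analysis of Hedge [11]. Seldin et al. [12] rescale importance-weighted rewards to the unit interval and compare them with Bernoulli variables. That two arms' estimates cannot both be non-zero is used for a variance bound in [7]. Our contribution is to combine these observations so that they replace the whole second-order analysis of VoIMix.

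## 3. Methodology

### 3.1. Value of Information

Given a prior $p_0$ on the arms and reward estimates $q^j$, the criterion of [1] trades estimated reward against divergence from the prior. At temperature $\tau$, the maximizer of $\sum_j p^jq^j-\tau D_{\mathrm{KL}}(p\|p_0)$ is $p^j\propto p_0^je^{q^j/\tau}$. Iterating this update from a uniform prior motivates the weights below. The proofs do not use this interpretation.

### 3.2. Value-of-Information Policies

There are $K\ge2$ arms. In round $k$, arm $j$ offers reward $X_k^j$, and $I_k^j$ indicates whether it is pulled. The arm is drawn from the distribution

$$
\pi_k^j=(1-\gamma_k)\frac{w_k^j}{\sum_l w_k^l}+\frac{\gamma_k}{K},\qquad
w_k^j=\exp\Big(\sum_{s<k}\tau_s^{-1}q_s^j\Big),\qquad
q_s^j=\frac{X_s^jI_s^j}{\pi_s^j}. \tag{1}
$$

The indexing follows the proofs in [1]: each reward is divided by the probability with which its arm was drawn.

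> **Algorithm 1 (VoIMix).** The input is $d\in(0,1]$, at most the gap between the best mean and any inferior mean. Use (1) with $\gamma_k=\min(1,5K/(kd^2))$ and either
> $$\tau_k^{-1}=\frac{1}{K/\gamma_k+1}\log\Big(1+\frac{d(K/\gamma_k+1)}{2K/\gamma_k-d^2}\Big)
> \quad\text{or}\quad
> \tau_k^{-1}=\frac{1}{2K/\gamma_k+1}\log\Big(1+\frac{d(2K/\gamma_k+1)}{2K/\gamma_k}\Big).$$

> **Algorithm 2 (AutoVoIMix).** The input is $\theta\in(0,1/2)$. For $k\ge2$, put $d_k=\log^{-\theta}k$. Use (1) with $\gamma_k=\min(1,5K/(kd_k^2))$ and
> $$\tau_k^{-1}=\frac{1}{K/\gamma_k+1}\log\Big(1+\frac{d_k(K/\gamma_k+1)}{2K/\gamma_k}\Big).$$
> These formulas are undefined at $k=1$. There we take $\gamma_1=1$ and any finite $\tau_1^{-1}\ge0$.

We work with two derived parameters.

**$\epsilon_k=\gamma_k/K$: Exploration Floor.** Every arm has probability at least $\epsilon_k$, and $0<\epsilon_k\le1/2$.

**$t_k=\tau_k^{-1}/\epsilon_k$: Step Bound.** No log-weight moves by more than $t_k$ in round $k$ when rewards have magnitude at most one.

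In these terms, both schedules of algorithm 1 have the form

$$
t_k=\frac{\log(1+cu)}{c},\qquad 0<c\le\frac52,\qquad \frac d2\le u\le\frac{2d}3. \tag{2}
$$

The first has $c=1+\epsilon_k$ and $u=d/(2-\epsilon_kd^2)$. The second has $c=2+\epsilon_k$ and $u=d/2$. The statement of [1, proposition A.2] also pairs the second $c$ with the first $u$, and we count this as a third schedule for algorithm 1. Algorithm 2 satisfies (2) with $d_k$ in place of $d$, taking $c=1+\epsilon_k$ and $u=d_k/2$.

## 4. Methodological Comparisons

Both proofs begin by bounding the Gibbs probability of arm $i$ by the odds $w_k^i/w_k^*$ against a best arm. They differ from there on.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Bound one update | Center the increment and apply a second-order bound with an auxiliary remainder function $\phi_c$ | Apply a chord bound |
| Take expectations | Compute the conditional mean and estimate the conditional variance | Substitute the means |
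| Insert the schedule | Evaluate $\phi_c$ at the schedule, bound a logarithm by a rational function, and estimate the resulting denominator | Check that $0.3d\le t_k\le0.7d$ |
| Combine the rounds | Convert a product to an exponential, split off the initial phase, and estimate a harmonic sum | Observe that one sequence is non-increasing |
| Treat the other schedule | A similar calculation, omitted | Already included |

The new proof also shows that the logarithms in the cooling schedules are inessential. The odds contract at a rate of at least $\epsilon_kt_k(d-t_k)$, and the schedules serve only to put $t_k$ near the maximizer $d/2$. The plain choice $\tau_k^{-1}=d\gamma_k/(2K)$ has the same guarantees.

## 5. Conclusions

The logarithmic regret of VoIMix follows from a chord bound and the unbiasedness of the reward estimates. The same inequality handles AutoVoIMix and identifies the leading constant in the regret of VoIMix. Up to a bounded amount, that regret is exactly the cost of the uniform exploration.

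## Appendix A

Let $\mathcal J_k$ be the $\sigma$-field of the history through round $k$. As in [1], the reward distributions may depend arbitrarily on the past, provided that

$$\mathbb E[X_k^j\mid\mathcal J_{k-1}]=\mu^j .$$

Given $\mathcal J_{k-1}$, the arm $i_k$ is drawn from $\pi_k$ independently of the rewards of round $k$. Hence $\mathbb E[q_k^j\mid\mathcal J_{k-1}]=\mu^j$.

Rewards lie in $[0,1]$. This normalization is implicit in [1], whose proof uses $q_k^j\le1/\pi_k^j$ and bounds squared rewards by one. Remark 1 extends all of our results to $[-1,1]$, and remark 2 shows that some restriction is necessary.

Fix a best arm $*$, and put $\delta_i=\mu^*-\mu^i$. The regret is

$$
\mathrm{Reg}(k)=\max_j\mathbb E\sum_{s\le k}(X_s^j-X_s^{i_s})=\sum_i\delta_i\sum_{s\le k}\mathbb E[\pi_s^i]. \tag{3}
$$

Fix an arm $i$ with $\delta_i>0$, and let $R_k=w_k^i/w_k^*$. Then $R_1=1$, $R_k$ is $\mathcal J_{k-1}$-measurable, and (1) gives

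$$
\epsilon_k\le\pi_k^i\le\epsilon_k+(1-\gamma_k)R_k. \tag{4}
$$

We first bound the effect of one round on the odds.

**Proposition A.1.** If $0\le t_k\le\delta_i$, then
$$\mathbb E[R_{k+1}\mid\mathcal J_{k-1}]\le\big(1-\epsilon_kt_k(\delta_i-t_k)\big)R_k.$$

**Proof:** Write $t=t_k$ and $Y^j=\epsilon_kq_k^j$. Since $\pi_k^j\ge\epsilon_k$, each $Y^j$ lies in $[0,1]$. Only one arm is pulled, so at most one of $Y^i,Y^*$ is non-zero. By convexity, $e^{\pm ty}\le1+(e^{\pm t}-1)y$ for $y\in[0,1]$. Thus

$$
\frac{R_{k+1}}{R_k}=e^{t(Y^i-Y^*)}\le1+(e^t-1)Y^i+(e^{-t}-1)Y^*.
$$

The conditional mean of $Y^j$ is $\epsilon_k\mu^j$, so that of the right-hand side is

$$1-\epsilon_k(e^t-1)(e^{-t}\mu^*-\mu^i).$$

Finally, $e^t-1\ge t\ge0$ and $e^{-t}\mu^*-\mu^i\ge(1-t)\mu^*-\mu^i\ge\delta_i-t\ge0$. ∎

The main theorem follows.

**Proposition A.2.** For algorithm 1, with any of its schedules, every sub-optimal arm $i$ and every $k\ge1$ satisfy

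$$
\mathbb E[\pi_k^i]\le\frac{5(K+1)}{d^2k}.
$$

Consequently, $\mathrm{Reg}(k)\le5(K+1)d^{-2}(1+\log k)\sum_i\delta_i$.

**Proof:** For $0\le x\le5/4$ we have $\log(1+x)\ge0.6x$, by concavity and $\log(9/4)>3/4$. Hence (2) gives

$$0.3d\le\frac{\log(1+cd/2)}{c}\le t_k\le u\le0.7d.$$

Since $d\le\delta_i$, proposition A.1 applies, and

$$
t_k(\delta_i-t_k)\ge t_k(d-t_k)\ge0.21\,d^2>d^2/5. \tag{5}
$$

Put $m=5K/d^2$ and $M_k=\max(m,k)$, so that $\epsilon_k=5/(d^2M_k)$. Then

$$
M_{k+1}\mathbb E[R_{k+1}]\le(M_k+1)\Big(1-\frac1{M_k}\Big)\mathbb E[R_k]\le M_k\mathbb E[R_k].
$$

This sequence starts at $m$, so $\mathbb E[R_k]\le m/k$. By (4), $\mathbb E[\pi_k^i]\le5/(d^2k)+m/k$, which is the first claim. The second follows from (3). ∎

The proof of the main theorem is now complete. The slack in (5) also gives the exact leading term of the regret and a bound along sample paths.

**Proposition A.3.** For algorithm 1,

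$$\mathrm{Reg}(k)=\frac{5\log k}{d^2}\sum_i\delta_i+O(1).$$

Moreover, let $m=5K/d^2$. For each sub-optimal arm $i$ and each $n\ge1$, with probability at least $1-m^{21/20}n^{-1/20}$,

$$
\frac{\gamma_k}K\le\pi_k^i\le\frac{\gamma_k}K+\frac{1-\gamma_k}k\qquad\text{for all }k\ge n. \tag{6}
$$

**Proof:** Let $a=21/20$. By (5), the factor in proposition A.1 is at most $1-a/M_k\le e^{-a/M_k}$. Also $(M_{k+1}/M_k)^a\le e^{a/M_k}$. Hence $S_k=M_k^aR_k$ is a non-negative supermartingale with $S_1=m^a$. In particular,

$$\sum_{k\ge1}\mathbb E[R_k]\le\int_0^\infty\min\big(1,(m/x)^a\big)\,dx=21m.$$

The first claim follows from (3), (4), and $\sum_{s\le k}\epsilon_s=5d^{-2}\log k+O(1)$.

If (6) fails, then $R_k>1/k$ for some $k\ge n$, and so $S_k>n^{1/20}$. The maximal inequality for non-negative supermartingales, $\Pr(\sup_kS_k\ge\lambda)\le\mathbb E[S_1]/\lambda$, gives the second claim. ∎

We next treat the algorithm that does not know the gaps.

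**Proposition A.4.** For algorithm 2, every sub-optimal arm satisfies $\mathbb E[\pi_k^i]=O(\log^{2\theta}(k)/k)$. Consequently, $\mathrm{Reg}(k)=O(\log^{1+2\theta}k)$.

**Proof:** Choose $n\ge2$ such that $d_k\le\min(1,\delta_i)$ and $\gamma_k<1$ for all $k\ge n$. For these $k$, we have $\epsilon_k=5/(kd_k^2)$, and the derivation of (5) applies with $d_k$ in place of $d$. Proposition A.1 gives $\mathbb E[R_{k+1}]\le(1-1/k)\mathbb E[R_k]$. As before,

$$k\,\mathbb E[R_k]\le n\,\mathbb E[R_n]\le n\,e^{t_1+\dots+t_{n-1}}\qquad(k\ge n).$$

By (4), $\mathbb E[\pi_k^i]\le5\log^{2\theta}(k)/k+O(1/k)$. Summing in (3) gives the regret bound. ∎

The following remarks concern the scope of the results. The proofs above do not depend on them.

**Remark 1: Signed Rewards.** Proposition A.1, and with it propositions A.2–A.4, also holds for rewards in $[-1,1]$. In that case $U=Y^i-Y^*$ lies in $[-1,1]$. Conditionally on $\mathcal J_{k-1}$, it satisfies $\mathbb E U=-\epsilon_k\delta_i$ and $\mathbb E|U|\le2\epsilon_k$. The same two chords give

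$$e^{tU}\le1+U\sinh t+|U|(\cosh t-1).$$

Since $\cosh t-1=\tanh(t/2)\sinh t\le(t/2)\sinh t$, the conditional mean is at most

$$1-\epsilon_k(\delta_i-t)\sinh t\le1-\epsilon_kt(\delta_i-t).$$

**Remark 2: Unbounded Rewards.** The Gaussian rewards used in the simulations of [1] fall outside both that paper's proof and ours. Without some restriction the theorem is false, even for independent rewards of finite variance.

Take two arms. The best always pays $0$. The other has $\Pr(X_k^i>x-1)=(1+x)^{-3}$ for $x\ge0$, so it pays at least $-1$ and has mean $-1/2$. Whenever $R_s\ge1$, we have $\pi_s^i\ge1/2$, and hence $\log R_{s+1}\ge\log R_s-2\tau_s^{-1}$. Suppose that arm $i$ is pulled first and pays at least $\tau_1\sum_{s\le k}\tau_s^{-1}=O(\log k)$. Then $R_s\ge1$ for all $s\le k$. This event has probability $\Omega(\log^{-3}k)$, so VoIMix has regret $\Omega(k/\log^3k)$.

**Remark 3: Failure Probabilities.** An auxiliary statement, [1, proposition A.3], asserts that the inequality in (6) fails in round $k$ with probability at most $k\omega^k$. The regret theorem does not use this assertion, and it cannot hold for a fixed $\omega<1$.

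Take two arms that always pay $1$ and $1/2$, and consider the path on which only the inferior arm is pulled. Along it, $\log R_s\ge\frac12\sum_{r<s}\tau_r^{-1}\to\infty$, so $\pi_s^i\to1$. The inequality therefore fails in every large round $k$ on this path. Yet its first $k-1$ pulls have probability $\prod_{s<k}\pi_s^i=e^{-o(k)}$. Our proposition A.3 is a valid replacement.
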